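# Robust Set Reconciliation with Approximation Ratio 1 + o(1) in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In robust set reconciliation, Alice and Bob each hold $n$ points, and Bob wants to bring his set close to Alice's in earth mover's distance (EMD). The benchmark is $\mathrm{EMD}_k$, the distance left after the best relocation of $k$ points. Published protocols lose a factor of $O(d)$ or $O(\log n)$ against it. We show that for the Euclidean norm on $[\Delta]^d$, almost nothing has to be lost. One randomized message of $k\,(d^2+n^{o(1)})\log^3(nd\Delta)$ bits lets Bob relocate $k$ points and reach distance $(1+o(1))\,\mathrm{EMD}_k$, for every $k$ and $d$. By contrast, estimating the EMD within a factor of $1.3$ from one message takes $\Omega(\sqrt n)$ bits in dimension $O(\log n)$. Our result concerns communication only, and Bob's decoding time is unrestricted.

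## 1. INTRODUCTION

Two replicas of a numerical data set can disagree in every record and still be essentially the same. Chen, Konrad, Yi, Yu and Zhang [5] introduced *robust set reconciliation* for this situation. The parties should pay for the few real differences, and should pay nothing for the noise on the other points.

### 1.1 Motivation

A ratio such as $O(d)$, or even a constant, is useful when the real differences are much larger than all the noise combined. Otherwise it guarantees little. If the outliers account for half of the distance between the sets, a 2-approximation may leave Bob where he started.

One would therefore like a ratio close to 1. The difficulty is that the value of a relocation depends on the noise. A long move can be replaced by a chain of small reassignments among noisy points, none of which Bob can afford to learn. He also cannot estimate the EMD of each candidate and take the best, because estimation is too expensive (Section 3). We show that he can nevertheless *compare* the candidates.

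### 1.2 Problem Definition

Let $S_A,S_B$ be multisets of $n$ points in $[\Delta]^d$. Their distance $\mathrm{EMD}(S_A,S_B)$ is the least total Euclidean length of a perfect matching between them.

**Definition 1.** *For $1\le k\le n$, a* relocation *removes $k$ points of $S_B$ and inserts $k$ points of $[\Delta]^d$, giving a multiset $S_B'$. The minimum of $\mathrm{EMD}(S_A,S'_B)$ over all relocations is $\mathrm{EMD}_k(S_A,S_B)$.*

Alice sends one message, using public randomness, and Bob outputs a relocation. As in the protocols of [5, 11], inserted points need not belong to $S_A$.

### 1.3 Our Contributions

1. We give a one-way protocol with
$$O\Big(k\,\big(d^2+2^{O(\log^{0.96}n)}\big)\log^3(nd\Delta)\Big)$$
bits of communication that, with probability at least $2/3$, achieves
$$\mathrm{EMD}(S_A,S_B')\le\big(1+O(\log^{-0.01}n)\big)\,\mathrm{EMD}_k(S_A,S_B)$$
(Theorem 3). No assumption is made on the noise. To our knowledge, no ratio approaching 1 has been published with $k\,n^{o(1)}$ communication for $\Delta=n^{O(1)}$, even in the plane.

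2. Together with a standard reduction (Theorem 4), this separates reconciliation from estimation. For $k=n^{o(1)}$, $d=O(\log n)$ and $\Delta=n^{O(1)}$, a nearly optimal relocation takes $n^{o(1)}$ bits, while estimating the EMD can take $\Omega(\sqrt n)$.

The proof uses the Euclidean norm, and the decoder uses exhaustive search. The exponents have not been optimized. We leave open other norms, polynomial-time decoding, and polylogarithmic overhead.

### 1.4 Related Work

The protocol of [5] has ratio $O(d)$ and uses $O(k\log(n\Delta^d)\log\Delta)$ bits. The same paper shows that linear dependence on $k$ is necessary. Mitzenmacher and Morgan [11] obtain ratio $O(\log n)$ with locality sensitive hashing. Both protocols run in polynomial time and have shorter messages than ours. The authors of [11] ask what is possible without the restriction on time.

Sparse recovery under the EMD [10, 3] concerns approximating a nonnegative vector by $k$ weighted points. The general reduction of [3] inherits the distortion of a sketch for the norm, so Theorem 4 prevents it from giving our result.

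We borrow several tools. Routing along a random quadtree is standard [4], and solving the EMD separately on ranges of scales appears in [2]. Sherman [15] uses first-order methods to turn coarse transport approximations into accurate ones. Our optimizer is the accelerated coordinate method of Fercoq and Richtárik [6]. We also use Lipschitz truncation, as in [9], and the exchange property of min-cost flows [12].

Limiting the depth of nested sampling is central to work on optimal stopping [8] and to a recent approximation scheme for edit distance [14]. Random orders are used to shorten dependency chains in local algorithms [13]. What is new here is a pruning rule that preserves comparisons, and a relaxation of the EMD on which coordinate steps have short dependency chains.

## 2. THE ALGORITHM

### 2.1 Preliminaries

For a signed measure $\nu$ of total mass zero, let $\|\nu\|$ be its transport cost. By duality, this is the supremum of $\langle f,\nu\rangle=\int f\,d\nu$ over 1-Lipschitz $f$. Put $\mu=S_A-S_B$. A *correction* $\sigma$ is a difference of two $k$-point multisets, inserted minus removed. It leaves distance $\|\mu-\sigma\|$.

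We assume $n$ is large, since otherwise Alice sends everything. With $L=\log_2 n$, set
$$\varepsilon=L^{-0.01},\quad H=\lceil L^{0.04}\rceil,\quad h=\lceil L^{0.3}\rceil,\quad T=\lceil L^{0.52}\rceil,\quad \Lambda=\lceil 2L\rceil,$$
$$W=\lceil L/H\rceil,\quad w=\lceil L/h\rceil,\quad \beta=\lceil\log^2L\rceil,\quad b=2^\beta,\quad P=\lfloor w/(4\beta)\rfloor .$$

Until Section 2.5, the points lie in $\mathbb R^D$ with $D=O(L/\varepsilon^2)$. The parties know a number $R$, and $\sigma^*$ is a fixed, unknown correction with $\|\mu-\sigma^*\|\le R$. Bob's goal is to give every correction a score $E(\sigma)$, so that corrections much worse than $\sigma^*$ score higher than $\sigma^*$.

The notation $\tilde O$ hides factors $L^{O(1)}$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $\tilde O(R/\sqrt b)$. Since $b$ exceeds every fixed power of $L$, negligible quantities are $o(\varepsilon R)$.

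**Smoothing.** Let $K_\rho$ be convolution with a product of $D$ smooth, even probability densities of half-width $\rho/\sqrt D$. For 1-Lipschitz $F$ and bounded $\psi$,
$$|K_\rho F-F|\le\rho,\quad |\nabla K_\rho F|\le1,\quad |\nabla^2K_\rho F|=\tilde O(1/\rho),\quad |\nabla K_\rho\psi|=\tilde O(\|\psi\|_\infty/\rho).$$
For a cube $c$ of side $\delta$, fix a smooth cutoff $\chi_c$ with values in $[0,1]$. It vanishes outside $c$ and within $2\delta/b$ of the boundary, and it equals 1 at depth $4\delta/b$ or more. Its first two derivatives are $\tilde O(b/\delta)$ and $\tilde O(b^2/\delta^2)$.

**Sparse differences.** Suppose two integer vectors, with length and entries bounded by $U$, differ in at most $s$ positions. A Reed–Solomon syndrome of $O(s\log U)$ bits lets the holder of one recover the other.

### 2.2 The Encoding Algorithm

**1. Build a quadtree.** Take randomly shifted nested grids with levels $0,\dots,\Lambda$ and sides $\delta_i=2^{-i}R/(kb)$. Write $\delta(c)$ and $o_c$ for the side and center of a cell $c$. Both parties move their points to the centers of the level-$\Lambda$ cells, which changes $\mu$ negligibly. The *count*, *moment*, *mass* and *density* of a cell are
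$$z(c)=\mu(c),\quad v(c)=\int_c(x-o_c)\,d\mu,\quad a(c)=\sum_{c'\subseteq c}\delta(c')|z(c')|,\quad\theta(c)=\frac{a(c)}{\delta(c)}.$$
Routing each count to the center of the parent cell gives
$$\big|\langle\psi,\mu|_c\rangle-z(c)\psi(o_c)\big|\le\sqrt D\,a(c)\operatorname{Lip}(\psi|_c).\tag{1}$$

**2. Form records.** Alice's record for $c$ lists the number $b^3|S_A\cap c'|\,\delta(c')/\delta(c)$ for each cell $c'\subseteq c$, and the coordinates of $b^3\sum_{x\in S_A\cap c}(x-o_c)/\delta(c)$. She adds an independent public uniform number from $[0,1)$ to each entry and rounds down. Bob forms his records with the same random numbers.

Each entry of the difference of their records is an unbiased rounding, to an adjacent integer, of the corresponding quantity for $\mu$. The difference therefore gives:

- the exact counts of $c$ and of its children;
- a vector $\hat v(c)$ within $\sqrt D\,\delta(c)/b^3$ of $v(c)$;
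- an unbiased estimate $\hat\theta(c)$ of $\theta(c)$, namely $b^{-3}$ times the sum of the absolute values of the count entries.

Put $\hat a(c)=\delta(c)\hat\theta(c)$.

**3. Select cells.** Each cell has one fair public coin in each of the families $\xi_0,\dots,\xi_T,\xi',\xi''$. A cell at level $i$ is *selected* if the levels $1,\dots,i$ of its path from the top can be cut into at most $7\sqrt T$ intervals with two properties. Each interval is either *free*, or all its cells show heads in a single family. At most $10w\sqrt T+2W$ levels are free.

**4. Send.** Alice sends a syndrome of the records of all selected cells, for $k\,2^{O(L^{0.96})}$ differing entries.

Let $M$ be an optimal matching for $\mu-\sigma^*$, fixed before the grids are drawn. The *rim* of level $j$ is the set of points within $\delta_j/\sqrt b$ of a hyperplane of the level-$j$ grid.

**Lemma 1.** *With probability $1-o(1)$, the following hold.*

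*(a) If level $i$ cuts $n_i$ edges of $M$, then $\sum_i\delta_i(n_i+k)=\tilde O(R)$. Hence any disjoint cells have total mass $\tilde O(R)$.*

*(b) For each $j$, disjoint cells of side at most $\delta_j/\sqrt b$ that meet the rim of level $j$ have negligible total mass.*

*(c) Every cell satisfies $|\hat\theta-\theta|\le\theta/4+b^{-2}$.*

PROOF. An edge of length $\ell$ is cut at level $i$ with probability at most $\sqrt D\ell/\delta_i$, and the absolute counts at that level sum to at most $2n_i+2k$. Markov's inequality gives (a).

In (b), all descendants of the given cells lie within $2\delta_j/\sqrt b$ of a level-$j$ hyperplane. Conditioned on the level-$i$ grid, with $\delta_i\le\delta_j/\sqrt b$, a level-$i$ cell does so with probability $O(D/\sqrt b)$. Sum over $i$ and $j$ and apply Markov's inequality.

Part (c) is a Chernoff bound for each of the $O(n\Lambda)$ nonempty cells. □

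### 2.3 The Decoding Algorithm

We first define the decoder as though Bob knew every record, and then show that he needs only the selected ones.

**1. Prune.** Descend from level 0. A cell that is reached is *deleted* if $\hat\theta(c)<1/b$, and is *live* otherwise. A live cell is a *blob* if it is not inside another blob and $\hat\theta(c)>b\,\hat\theta(q)$ for some ancestor $q$. A live cell is a *leaf* if it lies exactly $3\beta$ levels below a blob, or at level $\Lambda$. The descent continues into the children of live cells that are not leaves.

Let $\mu'$ be $\mu$ with the contents of the deleted cells removed. A deleted cell has density below 1, so its count, being an integer, is zero. Thus (1) also holds for $\mu'$ on live cells. We blur the blobs by setting
$$J\psi=\psi+\sum_{\text{blobs }c}\chi_c\,\big(K_{\delta(c)/b^2}\psi-\psi\big),\qquad\langle\psi,\bar\mu\rangle=\langle J\psi,\mu'\rangle .$$
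The operator $J$ does not increase the supremum norm and at most doubles Lipschitz constants. It increases a uniform Hessian bound $A$ by a constant factor, since $|K_\rho\psi-\psi|\le\rho^2A$ and $|\nabla(K_\rho\psi-\psi)|\le\rho A$. Bob's score will approximate $\|\bar\mu-\sigma\|$.

**2. Estimate integrals.** For a function $V$ on cells, let $V[q]=\sum_{c\subseteq q}V(c)$. Its *sampled sum* with a coin family $\xi$ is
$$\hat V[q]=\sum_{c\subseteq q}I(c)V(c).$$
Here $I(c)$ is the product of $2\xi(c')$ over the cells $c'\supseteq c$ lying more than $w$ levels below $q$, and heads counts as 1.

For a live cell that is not a leaf, put $u(c)=\sum_{c'}z(c')(o_{c'}-o_c)$, summed over its children. For a leaf put $u(c)=\hat v(c)$, and for other cells put $u(c)=0$. Let $\mathcal C_i$ consist of the live cells at level $i$ and the leaves above that level. These cells cover the support of $\mu'$. Sampling with $\xi'$, define for smooth $\psi$
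$$\lambda_i(\psi)=\sum_{c\in\mathcal C_i}\Big(z(c)\,J\psi(o_c)+\hat u[c]\cdot\nabla J\psi(o_c)\Big).$$

**3. Split the scales.** A *ladder* is a sequence of levels $l_1<\dots<l_{r+1}$. The *coarse ladder* has $r=H$ and $l_j=(j-1)W$. For $s=1,\dots,P$, the $s$-th *fine ladder* has $r=h$ and $l_j=4\beta s+(j-1)w$.

Given a ladder, put $\rho_j=\delta_{l_j}/b^2$ and $K_j=K_{\rho_j}$. For a cell $Q$ at level $l_j$ with $j\le r$, let
$$U_QF=\chi_Q\,(K_{j+1}F-K_jF),\qquad\lambda_Q(F)=\lambda_{l_{j+1}+3\beta}(U_QF).$$
Also let $\lambda_{\rm top}(F)=\lambda_{l_1+3\beta}(K_1F)$. If $F$ is 1-Lipschitz, then $U_QF$ is 3-Lipschitz, is bounded by $2\rho_j$, and has Hessian $\tilde O(1/\rho_{j+1})$. The functional $\lambda_Q$ is a signed measure of total mass zero supported in $Q$. Put $\kappa(Q)=\|\lambda_Q\|$, and put $\kappa=0$ on other levels.

**4. Build a reference flow.** For each cell $Q$ of the coarse ladder, take an optimal transport plan for $\lambda_Q$ under the concave cost
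$$\omega(\ell)=\ell+\frac1{2\Lambda}\sum_{i=1}^{2\Lambda}\min(\ell,\delta_i)\in[\ell,2\ell].$$
We call the transported pairs $e=(x,y)$ *reference edges*. Sums over these edges are integrals against the plans.

The *home* of an edge of length $\ell$ is the smallest cell $c$ with $x\in c\subseteq Q$, level at most $\Lambda-\beta$, and $\delta(c)\ge b^3\ell$. If there is no such cell, its home is $Q$. Let $m(c)$ be the total length of the edges with home $c$.

**5. Set up a concave program.** Fix a fine ladder. *Block $j$*, for $1\le j\le h$, consists of a 1-Lipschitz function $F_Q$ for each cell $Q$ at level $l_j$. Block 0 is a single 1-Lipschitz function $F_0$, whose cell is $\mathbb R^D$. All these functions vanish at the origin.

A *$j$-probe*, for $1\le j\le h$, is a cell at level $l_j+3\beta$. If a $j$-probe $q$ lies in the cell $Q$ of block $j$ and the cell $Q'$ of block $j-1$, its *mismatch* is
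$$\eta(q)=\nabla K_jF_Q(o_q)-\nabla K_jF_{Q'}(o_q).$$
A 1-probe $q$ in the block-1 cell $Q$ is *heavy* if it is live and $\hat a(q)\ge2^{-w/2}\hat a(Q)$. By Lemma 1(c), $Q$ has at most $4\cdot2^{w/2}$ heavy probes.

Let $\gamma=\varepsilon^2/(H\log L)$. If the probes containing a cell $c$ are $q_1\supset\dots\supset q_t$ and $q_1$ is heavy, put
$$\eta_j(c)=\eta(q_1)+\dots+\eta(q_j),\qquad p(c)=\gamma\ln\sum_{j\le t}\exp\Big(\sqrt{\gamma^2+|\eta_j(c)|^2}\big/\gamma\Big).$$
For all other cells put $p(c)=0$. In the first case, $p(c)$ exceeds $\max_j|\eta_j(c)|$ by between 0 and $\gamma(1+\ln h)$. Bob maximizes
$$\Phi(F)=\lambda_{\rm top}(F_0)-\langle K_1F_0,\sigma\rangle+\sum_Q\lambda_Q(F_Q)-\frac4\varepsilon\sum_cm(c)\,p(c).$$
Call the optimum $\mathrm{OPT}_s(\sigma)$.

**6. Solve it by sampling.** Sampling with $\xi''$, give each live probe the weight $\tilde m(q)=\hat m[q]+2\hat a(q)/b$. Other probes get weight zero. On block $j$ use the squared seminorm
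$$\sum_{j\text{-probes }q}\tilde m(q)|\nabla K_jF_Q(o_q)|^2+\sum_{(j+1)\text{-probes }q}\tilde m(q)|\nabla K_{j+1}F_Q(o_q)|^2,$$
where $Q$ is the cell of block $j$ containing $q$. Let $|F|_*^2$ be the sum over all blocks.

Put $N=h+1$, $\Gamma=16/(\varepsilon\gamma)$ and $\alpha_t=2/(t+2N)$. Given a sequence of blocks $j_0,\dots,j_{T-1}$, start from $\mathbf x^0=\mathbf z^0=0$. Step $t$ does the following.

- Set $\mathbf y^t=(1-\alpha_t)\mathbf x^t+\alpha_t\mathbf z^t$, and estimate the gradient of $\Phi$ there by $g^t$.
- Obtain $\mathbf z^{t+1}$ by changing block $j_t$ of $\mathbf z^t$ to maximize $\langle g^t,\mathbf z\rangle-\frac12N\alpha_t\Gamma|\mathbf z-\mathbf z^t|_*^2$. This splits into one problem per cell, and ties are broken by a fixed rule in each cell.
- Set $\mathbf x^{t+1}=\mathbf y^t+N\alpha_t(\mathbf z^{t+1}-\mathbf z^t)$.

The estimate $g^t$ keeps the linear terms of $\Phi$. It replaces each sum $\sum_{c\subseteq q}m(c)\,\partial p(c)/\partial\eta(q)$ by its sampled sum with $\xi_t$.

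Finally Bob estimates $\Phi(\mathbf x^T)$. He computes the linear terms of blocks 0 and 1 exactly, and takes sampled sums with $\xi_T$ of the other terms below each 1-probe. Whenever he evaluates $p$ or its derivatives, he first rounds the coordinates of $\nabla K_1F_0(o_q)$ to multiples of $1/b$.

A sequence of blocks is *admissible* if it has no strictly decreasing subsequence of length at least $3\sqrt T$. Let $E_s(\sigma)$ be the largest final estimate over all admissible sequences. The score $E(\sigma)$ is the average of $E_s(\sigma)$ over $s$.

**Theorem 1.** *If $R\ge1$ and all coordinates are bounded by $U$, the message has $k\,2^{O(L^{0.96})}\log(nU)$ bits. With probability $1-o(1)$, Bob can compute every score from it.*

PROOF. A cell at level $i$ is selected with probability at most
$$\big((\Lambda+1)(T+4)\big)^{7\sqrt T}\,2^{10w\sqrt T+2W-i}=2^{O(L^{0.96})-i}.$$
The two records of $c$ differ in $\tilde O(b^3\theta(c))$ entries in expectation. By Lemma 1(a), the densities at level $i$ sum to $\tilde O(kb2^i)$. So with probability $1-o(1)$ the selected records differ in $k\,2^{O(L^{0.96})}$ entries, and Bob recovers them.

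It remains to show that he needs no others. Call step $t$ in a cell $Q$ of block $j_t$ the *task* $(t,Q)$. Regard the final estimate as step $T$ with $j_T=0$, and give $\mathbb R^D$ level 0. The task *sees* a cell $c\subseteq Q$ if the path to $c$ shows heads in $\xi_t$ at all levels more than $3w$ below $Q$. It uses the outcome of $(t',Q')$ only if $t'<t$ and $Q'$ contains a cell that it sees.

We claim that every task needed for the final estimate ends a chain $(t_1,Q_1),\dots,(t_r,Q_r)$ in which $Q_1=\mathbb R^D$, times and cells strictly decrease, and each task sees the next cell. Suppose the last task of such a chain uses $(t',Q')$.

- If $Q'\subsetneq Q_r$, append $(t',Q')$.
- If $Q'=\mathbb R^D$, start a new chain.
- Otherwise take the last $i$ with $Q_i\supsetneq Q'$. Then $Q'\supseteq Q_{i+1}$, so task $i$ sees $Q'$. Cut the chain after task $i$ and append $(t',Q')$.

This proves the claim. Read in order of increasing time, the blocks of a chain strictly decrease, so $r\le3\sqrt T+1$. The path to a seen cell therefore has at most $r$ free intervals, each of length at most $3w$, and $r$ intervals of heads. The same is true for the cells sampled for $\tilde m$, with $\xi''$ as the last family.

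At such a cell $c$, Bob needs the records of its ancestors and the functionals $\lambda_Q$ for the ladder cells $Q\supseteq c$. These also determine $m(c)$. The paths involved leave the path of $c$ for at most $W+3\beta+w\le2W$ free levels, and then show heads in $\xi'$. All the cells on them are selected. □

### 2.4 Analysis

There are three things to show.

1. Pruning may change the distances considerably, but it cannot make a bad correction look competitive (Lemma 2).
2. Pruning bounds how fast the density can grow, which makes sampling accurate (Lemmas 3 to 6).
3. The program is tight enough (Lemma 7) and can be solved in $T\ll h^2$ steps (Lemma 8).

The last point is the source of the saving. A dependency chain visits only $O(\sqrt T)\ll h$ blocks, so the decoder branches fully on only a small fraction of the levels.

We assume the events of Lemma 1 throughout. In particular, $\hat\theta/2\le\theta\le2\hat\theta$ on live cells.

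**Lemma 2.** *We have $\|\bar\mu-\sigma^*\|=O(R)$, and every correction $\sigma$ satisfies*
$$\|\mu-\sigma\|-\|\mu-\sigma^*\|\le(1+\varepsilon^2)\|\bar\mu-\sigma\|-\|\bar\mu-\sigma^*\|+O(\varepsilon R).$$

PROOF. *Deleted cells.* Call a deleted cell *crossed* if it contains a point of $\sigma^*$ or exactly one endpoint of an edge of $M$. By Lemma 1(a), the sides of the crossed cells sum to $\tilde O(R)$. Their densities are at most $2/b$, so by (1) their contents have negligible total norm.

Removing the other deleted cells removes whole edges of $M$. If these edges have total length $\ell_0$, then
$$\|\mu'-\sigma^*\|\le\|\mu-\sigma^*\|-\ell_0+\mathrm{negl},\qquad\|\mu-\sigma\|\le\|\mu'-\sigma\|+\ell_0+\mathrm{negl}.$$
So it suffices to prove the inequality with $\mu'$ in place of $\mu$. The operator $J$ at most doubles norms and changes $\sigma^*$ by at most $2k\delta_0$, which gives $\|\bar\mu-\sigma^*\|=O(R)$.

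*Blobs.* Charge each blob to an ancestor $q$ witnessing its definition. Its density is at least $b\theta(q)/4$, so the sides of the blobs charged to $q$ sum to at most $4\delta(q)/b$. Call a blob *inner* if it avoids the rim of the level of $q$. By (1) and Lemma 1(b), blurring the other blobs changes $\mu'$ negligibly. We may therefore assume that only inner blobs are blurred.

A curve of length $\ell$ visits at most $1+\ell\sqrt b/\delta_j$ level-$j$ cells outside the rim. Summing over $j$, the inner blobs that it meets have total diameter at most
$$\zeta(\ell+\delta_0),\qquad\text{where }\zeta=\tilde O(b^{-1/2}).\tag{2}$$

By approximation, assume that $\bar\mu$ has finite support. Let $\varphi_1$ and $\varphi_2$ be optimal flows for $\mu'-\sigma^*$ and $\bar\mu-\sigma$. Contract each inner blob to a vertex. Then $\mu'$ and $\bar\mu$ coincide, so $\varphi_2$ together with the reverse of $\varphi_1$ routes $\sigma^*-\sigma$. Decompose this flow into cycles and simple paths, with the paths having total weight at most $2k$.

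Add the paths to $\varphi_1$ and subtract them from $\varphi_2$. This only exchanges edges between the two flows, so their total cost is unchanged. Now undo the contraction, joining consecutive edges of each path by a segment inside the blob. By (2), a path of length $\ell$ gains at most $2\zeta(\ell+\delta_0)$. Repairing the endpoints costs $O(k\sqrt D\delta_0)$ in total. The resulting flows route $\mu'-\sigma$ and $\bar\mu-\sigma^*$, so
$$\|\mu'-\sigma\|+\|\bar\mu-\sigma^*\|\le(1+4\zeta)\big(\|\mu'-\sigma^*\|+\|\bar\mu-\sigma\|\big)+\mathrm{negl}.\qquad\square$$

For a set $Z$ of cells at one level, let $a^\circ(Z)$ be the total mass of its live members. A nonnegative weight $\pi$ on cells is *tame* if, for every such $Z$,
$$\pi[Z]:=\sum_{q\in Z}\pi[q]\le\tilde O(a^\circ(Z))+\mathrm{negl}.$$
Let $\pi^\circ$ be $\pi$ with all weight removed from inside every cell $c$ that has $\pi[c]>b\,a^\circ(c)$.

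**Lemma 3.** *If $\pi$ is tame, then $\pi-\pi^\circ$ has negligible total. Let $V$ take values in $\mathbb R^D$, satisfy $|V|\le\pi^\circ$, and be independent of the coin family used. Then for each cell $q$,*
$$\Pr\big[\,|\hat V[q]-V[q]|>a^\circ(q)/b\,\big]\le\exp(-2^w/b^9).$$

PROOF. At each level, the set $Z$ of offending cells satisfies $\pi[Z]\le\tilde O(\pi[Z]/b)+\mathrm{negl}$. This proves the first claim.

For the second claim we may assume that $q$ is live. Every live $c\subseteq q$ satisfies
$$\theta(c)\le8b^4\theta(q).\tag{3}$$
Indeed, going down $3\beta+1$ levels multiplies the density by at most $2b^3$. If the ancestor $3\beta+1$ levels above $c$ lies in $q$, it is neither a blob nor inside one, so its density is at most $4b\theta(q)$.

Reveal the coins one level at a time. At each sampled level, the conditional expectation of $\hat V[q]$ changes by
$$\sum_c\pm I(\mathrm{parent}(c))\,V[c],$$
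with independent signs. By (3) and the bound $\pi^\circ[c]\le b\,a^\circ(c)$, each term has norm at most $8b^52^{-w}a(q)$. The norms sum to at most the current conditional expectation of the sampled sum of $\pi^\circ$.

As long as that expectation is at most $2b\,a(q)$, Hoeffding's inequality bounds the change by $a(q)/(b\Lambda)$, except with probability $2D\exp(-2^w/\tilde O(b^8))$. Applying the same bound to $\pi^\circ$ itself maintains the condition. A union bound over the levels finishes the proof. □

Sampled sums are unbiased. By Markov's inequality, the sampled sums of $\pi-\pi^\circ$ are therefore also negligible in total with probability $1-o(1)$, simultaneously for all weights, levels and families that we use.

Lemma 3 applies to $V=u$ with $\pi=\pi^\circ=|u|$. Also, $u[c]$ is the moment of $\mu'$ on a live cell $c$, up to the rounding errors at the leaves. Hence, with probability $1-o(1)$, $\hat u[c]$ is within $O(a(c)/b)$ of that moment for every live $c$. We assume this from now on.

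**Lemma 4.** *(a) If $|\nabla\psi|=\tilde O(1)$ and $|\nabla^2\psi|=\tilde O(1/(b\delta_i))$, then $\lambda_i(\psi)=\langle\psi,\bar\mu\rangle\pm\mathrm{negl}$.*

*(b) Let $\psi$ be $O(1)$-Lipschitz with $\|\psi\|_\infty=O(\delta_i/b)$. Let $Z$ be the set of level-$i$ cells within $\delta_i$ of its support. Then*
$$|\langle\psi,\bar\mu\rangle|\le\tilde O\big(\operatorname{Lip}(\psi)\,a^\circ(Z)\big)+\mathrm{negl}.$$

PROOF. Split $\langle J\psi,\mu'\rangle$ over the cells $c\in\mathcal C_i$. Cells that lie at least $2\beta$ levels below a blob and meet the rim of its level contribute negligibly, by (1) and Lemma 1(b). We ignore them.

(a) On each remaining cell, $J\psi$ has Hessian $\tilde O(1/(b\delta(c)))$. At level $i$ this follows from the hypothesis. On a leaf above level $i$ it holds because $J\psi=K_{b\delta(c)}\psi$ there. Applying (1) to the first-order Taylor remainder gives error $\tilde O(a(c)/b)$. The error in $\hat u[c]$ contributes the same amount.

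(b) The terms $z(c)J\psi(o_c)$ in (1) are $O(a(c)/b)$. If $c$ lies in a blob whose smoothing radius exceeds $\delta_i$, then $|\nabla J\psi|=\tilde O(1/b)$ on $c$. This covers all leaves above level $i$. On any other cell, $J\psi$ vanishes unless $c\in Z$. Now apply (1). □

**Lemma 5.** *For each ladder, the following hold.*

*(a) For all 1-Lipschitz $F_0$ and $F_Q$,*
$$\lambda_{\rm top}(F_0)+\sum_Q\lambda_Q(F_Q)=\Big\langle K_1F_0+\sum_QU_QF_Q,\ \bar\mu\Big\rangle\pm\mathrm{negl}.$$
*If all these functions equal $f$, this is $\langle f,\bar\mu\rangle\pm\mathrm{negl}$.*

*(b) The weight $\kappa$ is tame, and its total on each level is $O(R)$.*

PROOF. The first identity is Lemma 4(a), applied level by level. If all the functions equal $f$, the test function differs from $f$ by
$$f-K_{r+1}f+\sum_j\Big(1-\sum_{Q\text{ at level }l_j}\chi_Q\Big)(K_{j+1}f-K_jf).$$
The term $f-K_{r+1}f$ is bounded by $\delta_0/n$, and $\bar\mu$ has total variation at most $2n$. The $j$-th term of the sum is supported within $4\delta_{l_j}/b$ of the level-$l_j$ hyperplanes. It contributes negligibly by Lemma 4(b), with $i=l_j+\beta$, and Lemma 1(b).

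For a set $Z$ of cells at level $l_j$, the sum of $\kappa$ over $Z$ equals $\langle\psi,\bar\mu\rangle\pm\mathrm{negl}$ for some $\psi=\sum_{Q\in Z}U_QF_Q$. This is at most $3\|\bar\mu-\sigma^*\|+\mathrm{negl}=O(R)$. It is also at most $\tilde O(a^\circ(Z))+\mathrm{negl}$, by Lemma 4(b) with $i=l_j+\beta$, because the nearby level-$i$ cells outside $Z$ meet the rim. Summing over $j$ gives tameness. □

The concave cost ensures that short reference edges occur only where the data has mass.

**Lemma 6.** *The reference edges have total length $O(HR)$, and $m$ is tame. Moreover, let $X\subseteq\mathbb R^D$, and let $Z$ be the set of level-$i$ cells within $3\delta_i$ of $X$. The edges that start in $X$ and have length at most $\delta_i/b^2$ have total length $\tilde O(a^\circ(Z))+\mathrm{negl}$.*

PROOF. The edges of $Q$ have total length at most $2\kappa(Q)$, which gives the first claim.

For the last claim, put $\tau=\delta_i/b^2$ and fix a level of the coarse ladder. Let $f_Q$ be an optimal dual potential for the plan of $Q$. Thus $f_Q(x)-f_Q(y)\le\omega(|x-y|)$ on $\mathbb R^D$, with equality on the edges of the plan. The function $g_Q=K_{b\tau}f_Q$ satisfies the same inequality and has Hessian $\tilde O(1/(b\tau))$. Hence
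$$|\nabla g_Q|\le\frac{\omega(2\tau)}{2\tau}+\tilde O(1/b)\le\frac{\omega(\tau)}\tau-\frac1{5\Lambda}.$$
So $f_Q-g_Q$ does not increase along any edge of the plan, and it drops by at least $\ell/(5\Lambda)$ along an edge of length $\ell\le\tau$. Its absolute value is at most $2\delta_i/b$.

Put $\psi_Q=(1-\operatorname{dist}(\cdot,X)/\delta_i)^+\,(f_Q-g_Q)$. Every edge $(x,y)$ of length $\ell$ then satisfies
$$\psi_Q(x)-\psi_Q(y)\ge\frac{\ell}{5\Lambda}\,\mathbf 1[x\in X,\ \ell\le\tau]-\frac{2\ell}b .$$
Summing over the edges and using Lemma 4(a), the length in question is at most $5\Lambda\langle\sum_QU_Q\psi_Q,\bar\mu\rangle+\mathrm{negl}$.

The test function here is a difference of two smoothed terms, each bounded by $2\delta_i/b$. A term with smoothing radius above $\delta_i$ is $\tilde O(1/b)$-Lipschitz, so it contributes negligibly by Lemma 4(b). What remains is $O(1)$-Lipschitz and supported within $2\delta_i$ of $X$. Lemma 4(b) gives the claim.

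For tameness, let $Z'$ be a set of level-$j$ cells. Plans of cells $Q$ inside $Z'$ contribute at most $2\kappa[Z']$ to $m[Z']$. Any other edge with home inside $Z'$ starts in $Z'$ and has length at most $\delta_j/b^3$, and there are such edges only if $j\le\Lambda-\beta$. Apply the last claim with $i=j+\beta$, and then Lemma 1(b). □

**Lemma 7.** *For all $s$ and $\sigma$, $\mathrm{OPT}_s(\sigma)\ge\|\bar\mu-\sigma\|-O(\varepsilon R)$. Moreover,*
$$\frac1P\sum_s\mathrm{OPT}_s(\sigma^*)\le\|\bar\mu-\sigma^*\|+O(\varepsilon R).$$

PROOF. For the first bound, set every function equal to an optimal potential for $\bar\mu-\sigma$. All mismatches vanish, so the penalty is $O(\varepsilon^{-1}\gamma HR\log h)=O(\varepsilon R)$. Smoothing changes the pairing with $\sigma$ negligibly, and Lemma 5(a) applies.

For the second bound, take an optimal solution for each ladder $s$, with penalties $p_s$. Put $f_s=K_1F_0+\sum_QU_QF_Q$, and let $f$ be the average of the $f_s$. All these functions are $4h$-Lipschitz. Write $\Omega$ for the average over $s$ of $\sum_cm(c)p_s(c)$. By Lemma 5(a), it suffices to show
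$$\langle f,\bar\mu-\sigma^*\rangle\le(1+\varepsilon)\|\bar\mu-\sigma^*\|+4\Omega/\varepsilon+O(\varepsilon R).\tag{4}$$

*Bad ladders.* Call $s$ *bad* for a reference edge $(x,y)$ of length $\ell$ if one of the following holds, where $1\le j\le h$.

1. Some $\rho_j$ is within a factor $b^{10}$ of $\ell$.
2. Some $\rho_j$ exceeds $b^{10}\ell$, and $x$ is within $5\delta_{l_j}/b$ of a level-$l_j$ hyperplane.
3. The radius $\rho_1$ exceeds $b^{10}\ell$, and the 1-probe containing $x$ is not heavy.

The levels of all the fine ladders are at least $4\beta$ apart, so case 1 holds for at most six values of $s$. For each $s$, the edges in case 2 have negligible total length, by Lemma 6 with $i=l_j+\beta$ and Lemma 1(b).

Note that if $\rho_j>b^{10}\ell$, the home of the edge lies in the $j$-probe containing $x$. So by tameness, the edges in case 3 whose probe is not live also have negligible total length.

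If the probe is live but not heavy, the mass along the path to $x$ drops by a factor of at least $2^{w/2}/4$ between levels $4\beta s$ and $4\beta s+3\beta$. These ranges are disjoint for different $s$. The mass starts at $\tilde O(R)$ and is at least $R/n^2$ on any live 1-probe. So this happens for $O(L/w)=O(h)$ values of $s$.

Averaged over $s$, the edges for which $s$ is bad thus have total length $O(hHR/P)$.

*Slopes near an edge.* Let $s$ be good for $e=(x,y)$, let $x_0\in\{x,y\}$, and let $x'$ be at distance $t\ge\ell/b$ from $x_0$. Excluding six more values of $s$, no $\rho_j$ is within a factor $b^{10}$ of $t$. Let $j\le h$ be the last index with $\rho_j>t$, or 0 if there is none. Write $F_i$ for the function of block $i$ at $x$.

For $i\le j$ we have $\rho_i>b^{10}\ell$, so the cutoff of block $i$ equals 1 on the segment from $x_0$ to $x'$. On that segment,
$$f_s=K_{j+1}F_j-\sum_{i=1}^jK_i(F_i-F_{i-1})\pm3t/b^{10}.$$
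The first term is 1-Lipschitz. By the Hessian bounds, the gradient of the sum is within $\tilde O(1/b)$ of $\eta_j(\mathrm{home}(e))$. Hence
$$|f_s(x_0)-f_s(x')|\le\big(1+p_s(\mathrm{home}(e))+\tilde O(1/b)\big)\,t.$$

For the other values of $s$, and for $t<\ell/b$, use the Lipschitz bound $4h$. Averaging over $s$ gives numbers $g_e\ge0$ such that, for both endpoints $x_0$ and all $x'$,
$$|f(x_0)-f(x')|\le(1+g_e)|x_0-x'|+4h\ell_e/b,\qquad\sum_e\ell_eg_e\le\Omega+O(h^2HR/P).\tag{5}$$

*Truncation.* Let $\tilde f(x)=\inf_{x'}\big(f(x')+(1+\varepsilon)|x-x'|\big)$. This function is $(1+\varepsilon)$-Lipschitz. Put $\psi=f-\tilde f$, which is $O(h)$-Lipschitz. Since $f$ is within $3\delta_0/b^6$ of a 1-Lipschitz function, $0\le\psi\le6\delta_0/b^6$.

It follows that $\langle\psi,\sigma^*\rangle$ is negligible. For the coarse ladder, $K_1\psi$ has gradient $\tilde O(b^{-4})$, so $\lambda_{\rm top}(\psi)$ is negligible by Lemma 4. Lemma 5(a) for that ladder now gives
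$$\langle\psi,\bar\mu-\sigma^*\rangle=\sum_{e=(x,y)}\big(\psi(x)-\psi(y)\big)\pm\mathrm{negl}.$$

If $g_e\le\varepsilon$, then (5) gives $\psi(x)\le4h\ell_e/b$. Otherwise,
$$\psi(x)-\psi(y)\le(2+\varepsilon+g_e)\ell_e+4h\ell_e/b\le4g_e\ell_e/\varepsilon+4h\ell_e/b.$$
Summing over the edges proves (4), because $h^2H/P=o(\varepsilon^2)$. □

**Lemma 8.** *With probability $1-o(1)$, for all $s$ and $\sigma$,*
$$(1-\varepsilon^2)\,\mathrm{OPT}_s(\sigma)-O(\varepsilon R)\le E_s(\sigma)\le\mathrm{OPT}_s(\sigma)+\mathrm{negl}.$$

PROOF. *Sampling errors.* A union bound over all corrections would cost another factor of $k$, so we argue locally. Fix a ladder and a sequence of blocks. The computation inside a block-1 cell depends on $\sigma$ only through the rounded vectors $\nabla K_1F_0(o_q)$ at its heavy probes, in steps $0,\dots,T$. There are $\exp(\tilde O(2^{w/2}))$ possible lists of these vectors.

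For a fixed list, the summands of step $t$ are independent of $\xi_t$. They are bounded by $m$ in a gradient, and by $O(h)m$ or $\kappa$ in the final estimate. Apply Lemma 3, with a union bound over lists, live cells, steps, ladders, and all $N^T$ sequences. The parts bounded by $m-m^\circ$ and $\kappa-\kappa^\circ$ are negligible whatever the list is. Rounding changes $p$ and its derivatives by $\tilde O(1/b)$.

So the final estimates have negligible error, simultaneously for all $\sigma$. Likewise there is a negligible $\zeta$ such that
$$|\langle g^t-\nabla\Phi(\mathbf y^t),F-F'\rangle|\le\zeta$$
for all feasible $F,F'$. Here and below we replace $m$ by $m^\circ$ in $\Phi$, which changes it negligibly. Lemma 3 also gives $\tilde m(q)\ge m^\circ[q]$, and shows that $\tilde m$ sums to $O(HR)$ on each level.

*Smoothness.* The second derivative of $p(c)$ in any direction is at most $2/\gamma$ times the largest squared change of a partial sum $\eta_j(c)$. A single block enters each partial sum through at most two vectors. Hence $\Phi$ is $\Gamma$-smooth in $|\cdot|_*$ along each block. A maximizer $F^*$ satisfies $|F^*|_*^2=O(hHR)$.

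*Convergence.* We repeat the argument of [6], allowing for the error $\zeta$. By induction, $\mathbf x^t$ is a convex combination of $\mathbf z^0,\dots,\mathbf z^t$. The only coefficient to check is that of $\mathbf z^t$ in $\mathbf x^{t+1}$. It is 0 for $t=0$, and it is $(1-\alpha_t)N\alpha_{t-1}-(N-1)\alpha_t\ge0$ afterwards. So all iterates are feasible.

Choose the blocks independently and uniformly. Let $\tilde{\mathbf z}$ collect the $N$ possible block updates at step $t$, and let $G_t=\Phi(F^*)-\Phi(\mathbf x^t)$. Conditioned on the past, smoothness gives
$$\mathbb E\,\Phi(\mathbf x^{t+1})\ge\Phi(\mathbf y^t)+\alpha_t\langle\nabla\Phi(\mathbf y^t),\tilde{\mathbf z}-\mathbf z^t\rangle-\tfrac12N\Gamma\alpha_t^2|\tilde{\mathbf z}-\mathbf z^t|_*^2.$$
The optimality of $\tilde{\mathbf z}$ and the concavity of $\Phi$ then give
$$\mathbb E\,G_{t+1}\le(1-\alpha_t)G_t+\alpha_t\zeta+\tfrac12N\Gamma\alpha_t^2\big(|F^*-\mathbf z^t|_*^2-|F^*-\tilde{\mathbf z}|_*^2\big).$$
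The last bracket equals $N\big(|F^*-\mathbf z^t|_*^2-\mathbb E|F^*-\mathbf z^{t+1}|_*^2\big)$. Divide by $\alpha_t^2$ and telescope, using $(1-\alpha_{t+1})/\alpha_{t+1}^2\le1/\alpha_t^2$. This yields
$$\mathbb E\,G_T\le O(N^2/T^2)\,(G_0+\Gamma hHR)+T\zeta=O(L^{-0.44})\,G_0+o(\varepsilon R).$$
Here $G_0\le\mathrm{OPT}_s(\sigma)+O(\varepsilon R)$.

With probability at least $1/2$, $G_T$ is at most twice its expectation. A strictly decreasing subsequence of length $r=\lceil3\sqrt T\rceil$ exists with probability at most $\binom Tr/r!\le(e^2/9)^r=o(1)$. So for each $s$ and $\sigma$, some admissible sequence attains the bound. □

Lemmas 7 and 8 give
$$E(\sigma)\ge(1-\varepsilon^2)\|\bar\mu-\sigma\|-O(\varepsilon R),\qquad E(\sigma^*)\le\|\bar\mu-\sigma^*\|+O(\varepsilon R).$$
Combining these with Lemma 2, we obtain the guarantee on the scores.

**Theorem 2.** *Let $D=O(L/\varepsilon^2)$, and let $\sigma^*$ be a fixed correction with $\|\mu-\sigma^*\|\le R$. With probability $1-o(1)$, every correction $\sigma$ satisfies*
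$$E(\sigma)-E(\sigma^*)\ge(1-\varepsilon)\|\mu-\sigma\|-\|\mu-\sigma^*\|-O(\varepsilon R).$$

### 2.5 When the Noise Level Is Unknown

We return to points in $[\Delta]^d$, with $d$ arbitrary. Let $\sigma^*$ be an optimal relocation and let $r^*=\mathrm{EMD}_k(S_A,S_B)$. The parties run the following test for each guess $R=1,2,4,\dots$, up to the first value above $n\sqrt d\Delta$.

1. **Locate Alice's points roughly.** Take a randomly shifted grid in $\mathbb R^d$ whose cells have diameter $\varepsilon R/k$. If $R\ge r^*$, the two parties' counts differ in $O(kd/\varepsilon)$ cells with probability $0.99$. From a syndrome, Bob learns the set $Y$ of centers of Alice's nonempty cells.

2. **Round the candidates.** A relocation $\sigma$ is *eligible* if each inserted point is within $\varepsilon R/k$ of $Y$. Moving its inserted points to their nearest points of $Y$ gives $\tilde\sigma$, with $\|\sigma-\tilde\sigma\|\le\varepsilon R$. We may take $\sigma^*$ to insert points of $S_A$, so it is eligible.

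3. **Project.** Apply a random sign matrix $\Pi$, scaled by $D^{-1/2}$, into dimension $D=O(L/\varepsilon^2)$. With probability $1-o(1)$ it preserves all distances in $S_A\cup S_B\cup Y$ within $1\pm\varepsilon$ [1]. Run the protocol above on the projected sets, with $3R$ in place of $R$.

4. **Accept.** Accept each eligible $\sigma$ whose score $E(\Pi\tilde\sigma)$ is within $C\varepsilon R$ of the least eligible score. Here $C$ is a large constant.

Suppose $R\ge r^*$. With probability at least $0.9$, Theorem 2 gives, for all eligible $\sigma$,
$$E(\Pi\tilde\sigma)-E(\Pi\tilde\sigma^*)\ge(1-2\varepsilon)\|\mu-\sigma\|-r^*-O(\varepsilon R).$$
Since $\|\mu-\sigma\|\ge r^*$, the test accepts $\sigma^*$. The same inequality shows that every accepted relocation leaves distance at most $r^*+O(\varepsilon R)$.

Repeat each test $O(\log\log(nd\Delta))$ times and accept by majority. With probability at least $2/3$, both conclusions then hold for all guesses $R\ge r^*$.

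Bob finds the smallest guess $R_0$ for which some relocation is accepted by every guess $R\ge R_0$, and he outputs such a relocation. Let $R_1$ be the least guess that is at least $r^*$. The relocation $\sigma^*$ shows that $R_0\le R_1$, so the output leaves distance at most $r^*+O(\varepsilon R_1)$.

A nonzero EMD on the integer grid is at least 1. So either $R_1\le2r^*$, or $r^*=0$ and the output is exact.

Each test uses $k\,(O(d^2/\varepsilon)+2^{O(L^{0.96})})\log(nd\Delta)$ bits, and Alice sends all the tests in one message. This proves our main result.

**Theorem 3.** *For all $d$, $\Delta$ and $1\le k\le n$, there is a one-way public-coin protocol for $n$-point multisets in $([\Delta]^d,\ell_2)$ that uses*
$$O\Big(k\,\big(d^2+2^{O(\log^{0.96}n)}\big)\log^3(nd\Delta)\Big)$$
*bits. With probability at least $2/3$, and with no bound on his running time, Bob relocates at most $k$ points and obtains $S_B'$ with*
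$$\mathrm{EMD}(S_A,S_B')\le\big(1+O(\log^{-0.01}n)\big)\,\mathrm{EMD}_k(S_A,S_B).$$

## 3. THE LOWER BOUND FOR ESTIMATION

Pruning discards an unknown part of the distance, so the scores do not reveal the EMD itself. A standard type of reduction shows that this is unavoidable.

In the *Boolean hidden matching* problem, Alice has $x\in\{0,1\}^n$. Bob has a perfect matching on $[n]$ with a bit $y_{ij}$ on each edge. Either $x_i\oplus x_j=y_{ij}$ on all edges, or this fails on all edges. Deciding which case holds, with bounded error, takes $\Omega(\sqrt n)$ bits of one-way communication [7, 16].

Let $e_{i,0},e_{i,1}$, for $i\in[n]$, be the standard basis of $\mathbb R^{2n}$. Alice takes the points $e_{i,x_i}$. For each edge, Bob takes $e_{i,0}+e_{j,y_{ij}}$ and $e_{i,1}+e_{j,1\oplus y_{ij}}$. Each of Alice's points is at distance 1 from exactly one of Bob's points, and at distance $\sqrt3$ from the rest.

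If the parities disagree, these near neighbors are all distinct and the EMD is $n$. If they agree, the two points of each edge share their near neighbor, and the EMD is $(1+\sqrt3)n/2>1.36n$. With high probability, an unscaled random sign matrix with $O(\log n)$ rows preserves all distances within $1\pm0.01$, up to a common factor [1]. It produces integer coordinates in $[-2,2]$.

**Theorem 4.** *For some $d=O(\log n)$, any one-way protocol that outputs a value between $\mathrm{EMD}(S_A,S_B)$ and $1.3\,\mathrm{EMD}(S_A,S_B)$ with probability $2/3$, for $n$-point multisets in $([5]^d,\ell_2)$, uses $\Omega(\sqrt n)$ bits.*
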